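# A SHARP ANGLE CONDITION FOR LINEAR NONSYMMETRIC AUXILIARY OPERATORS, AND ITS FAILURE FOR NONLINEAR ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Auxiliary Problem Principle is studied when neither the auxiliary operator nor the maximal monotone main operator is symmetric. Asymmetry is measured by an angle, which is $0$ for subdifferentials and at most $\pi/2$ for monotone operators. Let the auxiliary operator be linear, bounded and strongly monotone, with angle $\alpha$. Let the main operator, possibly nonlinear and multivalued, have angle $\beta$ and a zero. If $\alpha+\beta<\pi/2$, the residuals are square summable for every constant stepsize. In finite dimension, the iterates also have finite length and converge to a zero. The threshold $\pi/2$ cannot be increased.

No such condition exists for nonlinear auxiliary operators. However small the two positive angles are, the algorithm can cycle in a space of large enough dimension, even with smooth, Lipschitz and strongly monotone operators.

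## 1. Introduction

Let $\Psi$ be a maximal monotone, possibly multivalued, operator on a real Hilbert space $X$. To compute a zero of $\Psi$, Renaud and Cohen [16] proposed to pass from $x^k$ to $x^{k+1}$ by solving

$$0\in\frac1\varepsilon\big(\Xi(x^{k+1})-\Xi(x^k)\big)+\Psi(x^{k+1}),\tag{1.1}$$

where

- $\Xi$ is a single-valued auxiliary operator, taken here to be Lipschitz and strongly monotone;
- $\varepsilon>0$ is a constant stepsize.

An operator is called *symmetric* when it is the subdifferential of a convex function. The interest of (1.1) is that $\Xi$ need not be symmetric. A block triangular $\Xi$, for instance, leads to a decomposition method of Gauss–Seidel type.

A Lyapounov function is available as soon as one of the two operators is symmetric. If $\Xi=K'$, one recovers the proximal algorithm [18], its Bregman version [9] and the Auxiliary Problem Principle of Cohen [7], and a Bregman distance decreases. If $\Psi=\partial J$, then $J$ decreases [16, Proposition 3.1].

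When neither is symmetric, the main theorem of [16] assumes that $\Xi=K'+\varepsilon\Sigma$, where, in a suitable norm,

$$\langle\psi_1-\psi_2,x_1-x_2\rangle\ge\frac1A\|\Sigma(x_1)-\Sigma(x_2)\|^2\quad\text{for }\psi_i\in\Psi(x_i),\qquad \varepsilon<\frac2A .\tag{1.2}$$

This forces $\Sigma$ to be constant on the solution set, and the asymmetry allowed to $\Xi$ vanishes with $\varepsilon$. Later work on nonsymmetric kernels handles general monotone operators by changing the algorithm. Bùi and Combettes [5] and Giselsson [10] add a projection, and Morin, Banert and Giselsson [15] add a momentum term.

We ask how much asymmetry the two operators can carry together when (1.1) is left unchanged and no inequality like (1.2) ties them. For two matrices, the answer is known. If their numerical ranges lie in sectors of half-angles $\alpha$ and $\beta$, the eigenvalues of $\Xi^{-1}\Psi$ lie in the sector of half-angle $\alpha+\beta$, so the threshold is $\alpha+\beta=\pi/2$. This is a "small phase" condition; see [20], and [21] for linear iterations.

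Angles of nonlinear operators have been defined by comparing the directions of increments [19], or through the Hilbert transform of an input signal [6]. Those angles need not vanish for gradients of convex functions. The angle used here does vanish for them, and it does not depend on the metric. It belongs to the line of work on $n$-cyclically monotone and angle-bounded operators [2, 3].

The main contribution consists of two theorems which, as far as we know, are new.

- If $\Xi$ is linear, the matrix threshold survives for every maximal monotone $\Psi$ having a zero (Theorem 3.2). When $\alpha+\beta<\pi/2$, the residuals are square summable, with a bound independent of the dimension. In finite dimension, the whole sequence converges and has finite length. No continuity, coercivity or uniqueness is required of $\Psi$.
- If $\Xi$ may be nonlinear, no pair of positive angles guarantees convergence in all dimensions (Theorem 3.5). In this sense the two symmetric cases covered by [16] are the only ones.

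In infinite dimension, we prove that weak cluster points are zeros, but not that the sequence is bounded. The case $\alpha+\beta=\pi/2$ is treated only for bounded domains and for cluster points.

The Lyapounov function is replaced by an extension of cyclic monotonicity to operators of any angle (Theorem 2.3). Testing an evolution equation against a noncausal transform of its solution is an idea of Kaplan [11] for parabolic equations and of Zames and Falb [22] in control. The continuation argument of Appendix B is that of Megretski and Rantzer [14]. The length estimate borrows the integration of support functions from Manselli and Pucci [13] (see also [8]), and a reduction along thin directions in the spirit of [1].

Angles and the basic inequality are presented in §2, and the convergence results in §3. Sequential decomposition is considered in §4, and rates in §5. The longer proofs are gathered in the appendices.

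## 2. Basic results

### 2.1. Basic definitions

The scalar product is extended to the complexification of $X$, linearly in its first argument. An operator is *$n$-cyclically monotone* if

$$\sum_{k=1}^n\langle\psi_k,x_k-x_{k-1}\rangle\ge0\qquad(x_0=x_n)\tag{2.1}$$

for all points $(x_k,\psi_k)$ of its graph. A maximal monotone operator with this property for every $n$ is a subdifferential [17].

We use the following standard facts about a maximal monotone $\Psi$ [4].

- Its graph is sequentially closed in $X_{\rm weak}\times X_{\rm strong}$.
- It has a zero if its domain is bounded.
- For $c>0$, the map $(x,\psi)\mapsto x+c\psi$ is a bijection from its graph onto $X$, and $\Psi_c=(\Psi^{-1}+cI)^{-1}$ is single-valued and Lipschitz on $X$.
- Problem (1.1) has a unique solution.

### 2.2. The angle of a monotone operator

**Definition 2.1.** Let $0\le\beta\le\pi/2$. A monotone operator *has angle $\beta$* if every locally Lipschitz map $(s,t)\mapsto(u,\psi)$ from an open subset of $\mathbb R^2$ into its graph satisfies, almost everywhere,

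$$\cos\beta\,\big|\langle\psi_s,u_t\rangle-\langle\psi_t,u_s\rangle\big|\le\sin\beta\,\big(\langle\psi_s,u_s\rangle+\langle\psi_t,u_t\rangle\big).\tag{2.2}$$

Here subscripts denote partial derivatives. An operator with angle $\beta$ also has every larger angle.

**Proposition 2.2.**

1. *Every monotone operator has angle $\pi/2$. An $n$-cyclically monotone operator has angle $\pi/n$, and a subdifferential has angle $0$.*
2. *A $C^1$ map $F:X\to X$ has angle $\beta$ if and only if $\langle F'(x)z,z\rangle$ lies in the closed sector $|\arg|\le\beta$ for all $x$ and all complex vectors $z$.*
3. *If $\Psi$ has angle $\beta$, so do its positive multiples, $\Psi^{-1}$, and $\Psi+F$ for every locally Lipschitz $F:X\to X$ with angle $\beta$. In particular, so does $\Psi_c$.*

*Proof.* Monotonicity makes the right side of (2.2) nonnegative. For $n\ge3$, apply (2.1) to the image of a small regular $n$-gon centered at a point of differentiability, in both orientations. In the limit, with $\theta=2\pi/n$,

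$$(1-\cos\theta)\big(\langle\psi_s,u_s\rangle+\langle\psi_t,u_t\rangle\big)\pm\sin\theta\,\big(\langle\psi_s,u_t\rangle-\langle\psi_t,u_s\rangle\big)\ge0 .$$

This proves 1. Assertion 2 follows from the chain rule with $z=u_s+iu_t$, affine maps $u$ giving the necessity. For 3, note that (2.2) is unchanged when $u$ and $\psi$ are exchanged. Moreover, if $(u,\psi)$ maps into the graph of $\Psi+F$, one can add the inequalities for $(u,F(u))$ and $(u,\psi-F(u))$. □

Thus adding convex constraints, or the subdifferential of any closed convex function, to a locally Lipschitz $F$ does not increase its angle.

### 2.3. Twisted cyclic monotonicity

For $0<\beta\le\pi/2$, set

$$w(s)=\frac{(\tan\pi s)^{\beta/\pi}}{\sin\pi s},\qquad r(\omega)=\int_0^{1/2}w(s)e^{i\omega s}\,ds,\qquad\delta(\theta)=2\arg r(\theta-\pi),$$

where $0\le\theta\le2\pi$. The function $w$ is positive and integrable on $(0,1/2)$, so $\operatorname{Re}r>0$ on $[-\pi,\pi]$. For $\beta=0$, set $\delta=0$.

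Let $\mathcal U$ be the Fourier multiplier which multiplies the sequence $(e^{ik\theta})_{k\in\mathbb Z}$ by $e^{i\delta(\theta)}$, for $0<\theta<2\pi$. Since $\delta(2\pi-\theta)=-\delta(\theta)$, it preserves real sequences. It acts isometrically on $\ell^2(\mathbb Z;X)$ and on periodic sequences of mean zero.

**Theorem 2.3.** *If $\beta>0$, the function $\delta$ is smooth, has a positive derivative, and maps $[0,2\pi]$ onto $[-\beta,\beta]$.*

*Let $\Psi$ be maximal monotone with angle $\beta\in[0,\pi/2]$. Let $(x_k,\psi_k)_{k\in\mathbb Z}$ be a sequence in its graph which is either periodic or square summable, and let $v_k=x_k-x_{k-1}$. Then*

$$\sum_k\langle\psi_k,(\mathcal Uv)_k\rangle\ge0,\tag{2.3}$$

*the sum being over one period or over $\mathbb Z$, respectively.*

The proof is in Appendix A. For $\beta=0$, (2.3) is (2.1). In general, cyclic monotonicity is restored by rotating each frequency of the increments through at most $\beta$. The rotation depends on $\beta$ alone.

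## 3. Convergence results for Algorithm (1.1)

### 3.1. Linear auxiliary operator

Let $M$ be the symmetric part of a linear $\Xi$, and let $\|x\|_M^2=\langle Mx,x\rangle$. Relative errors are allowed, because they are useful in §4.

**Assumption 3.1.**

- $\Xi$ is linear, bounded and strongly monotone, with angle $\alpha$.
- $\Psi$ is maximal monotone, has angle $\beta$, and has a zero $x^\sharp$.
- $\alpha+\beta<\pi/2$, and $0\le\sigma<\gamma:=\cos(\alpha+\beta)/\cos\alpha$.
- For every $k\ge1$, there is $\psi^k\in\Psi(x^k)$ such that

$$\|\Xi(x^k-x^{k-1})+\varepsilon\psi^k\|_{M^{-1}}\le\sigma\|x^k-x^{k-1}\|_M .\tag{3.1}$$

Algorithm (1.1) is the case $\sigma=0$. The stepsize $\varepsilon>0$ is arbitrary.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds.*

1. *One has*
$$\sum_{k\ge1}\|x^{k+1}-x^k\|_M^2\le\Big(\frac{\sec\alpha+\sigma}{\gamma-\sigma}\Big)^2\|x^0-x^\sharp\|_M^2 .\tag{3.2}$$
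*For $\sigma=0$ the constant is $1/\cos^2(\alpha+\beta)$. The residuals $\psi^k$ are square summable, and every weak limit of a subsequence of $\{x^k\}$ is a zero of $\Psi$.*
2. *If $X$ has finite dimension, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a zero of $\Psi$.*

The two parts are proved in Appendices B and C.

The following *normalization* is used in the proofs. Equip $X$ with the scalar product $\langle M\cdot,\cdot\rangle$, and replace $\Xi,\Psi$ by $M^{-1}\Xi,\varepsilon M^{-1}\Psi$. Angles and iterates are unchanged, and now

$$\varepsilon=1,\qquad\Xi=I+N,\qquad N^*=-N,\qquad\|N\|\le\tan\alpha .\tag{3.3}$$

**Proposition 3.3.** *Let $X$ have finite dimension. Let $\Xi$ be any linear strongly monotone operator, and let $\alpha$ be its smallest angle. Let $\pi/2-\alpha<\beta\le\pi/2$ and $\varepsilon>0$. There is an invertible linear $\Psi$ with angle $\beta$ for which (1.1) has an unbounded orbit. There is another for which an orbit stays on the sphere $\|x\|_M=1$.*

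*Proof.* After normalization, $N$ has an invariant plane which can be identified with $\mathbb C$ so that $\Xi$ acts as multiplication by $\xi=1+i\tan\alpha$. Let $\Psi$ be multiplication by $te^{-i\beta}$ on this plane and the identity on its orthogonal complement. In the plane, one step multiplies the iterate by $\xi/(\xi+te^{-i\beta})$, and

$$|\xi+te^{-i\beta}|^2=|\xi|^2+t(t-t_0),\qquad t_0=-2|\xi|\cos(\alpha+\beta)>0 .$$

Take $t=t_0/2$ and $t=t_0$, respectively. □

**Proposition 3.4.** *Let $\Xi$ be linear, bounded and strongly monotone with angle $\alpha$. Let $\Psi$ be maximal monotone with angle $\beta=\pi/2-\alpha$ and with bounded domain. Then (1.1) gives $x^{k+1}-x^k\to0$, and every weak cluster point is a zero of $\Psi$.*

The proof is in Appendix B.

### 3.2. Nonlinear auxiliary operator

Through (3.1), Theorem 3.2 covers sufficiently small Lipschitz perturbations of a linear auxiliary operator. Without a restriction of this kind, the situation is entirely different.

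**Theorem 3.5.** *Let $\alpha,\beta\in(0,\pi/2)$ and $\varepsilon>0$. There are an integer $P\ge2$ and two $C^\infty$, Lipschitz, strongly monotone operators $\Xi,\Psi$ on $\mathbb R^P$, with angles $\alpha$ and $\beta$, such that (1.1) has an orbit which cycles through $P$ distinct points. Moreover, $\Xi$ is the sum of a linear operator and the gradient of a convex function.*

The construction is in Appendix D.

Call a pair $(\alpha,\beta)\in[0,\pi/2)\times[0,\pi/2]$ *safe* for a class of auxiliary operators if all cluster points of (1.1) are zeros whenever

- $X$ has finite dimension, and $\varepsilon$ and $x^0$ are arbitrary;
- $\Xi$ belongs to the class and has angle $\alpha$;
- $\Psi$ is maximal monotone, with angle $\beta$ and bounded domain.

**Corollary 3.6.** *For linear strongly monotone auxiliary operators, $(\alpha,\beta)$ is safe if and only if $\alpha+\beta\le\pi/2$. For Lipschitz strongly monotone auxiliary operators, it is safe if and only if $\alpha\beta=0$.*

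*Proof.* Necessity follows from Proposition 3.3 and Theorem 3.5, after adding to $\Psi$ the normal cone of a large ball. Sufficiency in the linear case is Theorem 3.2 together with Proposition 3.4.

By Theorem 2.3, a maximal monotone operator with angle $0$ is a subdifferential. If $\alpha=0$, then [16, Theorem 3.4] applies with $\Sigma=0$. If $\beta=0$, then $\Psi=\partial J$ with $J$ bounded below. As in [16, Proposition 3.1], for $k\ge1$,

$$\varepsilon\big(J(x^k)-J(x^{k+1})\big)\ge\langle\Xi(x^{k+1})-\Xi(x^k),x^{k+1}-x^k\rangle .$$

Hence the increments and the residuals tend to zero. □

The roles of the two operators can also be exchanged.

**Proposition 3.7.** *Let $X$ have finite dimension. Let $\Xi$ be Lipschitz and strongly monotone with angle $\alpha$. Let $\Psi(x)=Q(x-x^\sharp)$, where $Q$ is linear with angle $\beta$. If $\alpha+\beta<\pi/2$, then (1.1) converges to a zero of $\Psi$ at a geometric rate.*

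*Proof.* Suppose that $\langle Qu,u\rangle=0$. The symmetric part of $Q$ then annihilates $u$. So does the skew part, as follows from (2.2) with tangent vectors $u$ and $tv$, when $t\to0$. Hence $Y=(\ker Q)^\perp$ is the range of $Q$, and the restriction $Q_Y$ is strongly monotone on $Y$. The points $y^k=\Xi(x^k)-\Xi(x^0)$ belong to $Y$ and satisfy

$$Q_Y^{-1}(y^{k+1}-y^k)+\varepsilon\Theta(y^{k+1})=0,\qquad\Theta(y)=\operatorname{proj}_Y\big(\Xi^{-1}(\Xi(x^0)+y)-x^\sharp\big).$$

Here $Q_Y^{-1}$ has angle $\beta$, while $\Theta$ is Lipschitz and strongly monotone on $Y$, with angle $\alpha$. Theorem 5.2 below applies. □

## 4. Application to sequential decomposition

Let $X=X_1\times\dots\times X_m$. Suppose that $U$ is a bounded linear operator such that $\Psi-U$ is block lower triangular: it is a product of components $\Psi_i(x_1,\dots,x_i)$. Freezing the coupling $U$ gives the following problems, to be solved in turn:

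$$0\in\frac{x_i^{k+1}-x_i^k}{\varepsilon_i}+\Psi_i(x_1^{k+1},\dots,x_i^{k+1})+(Ux^k)_i,\qquad i=1,\dots,m.\tag{4.1}$$

Let $D=\operatorname{diag}(I/\varepsilon_i)$, and let $\lambda$ be the supremum of $|\langle Uz,z\rangle|/\langle Dz,z\rangle$ over nonzero complex vectors.

**Corollary 4.1.** *Let $\Psi$ be maximal monotone, with angle $\beta<\pi/2$ and with a zero. If $\lambda<\cos\beta$, the conclusions of Theorem 3.2 hold for (4.1).*

*Proof.* This is (1.1) with $\varepsilon=1$ and $\Xi=D-U$. The quotient $\langle\Xi z,z\rangle/\langle Dz,z\rangle$ lies in the disc of center $1$ and radius $\lambda$. Thus $\Xi$ is strongly monotone with angle $\arcsin\lambda<\pi/2-\beta$. □

**Remark 4.2.** For two blocks and $U(x_1,x_2)=(Hx_2,0)$, the condition reads $\varepsilon_1\varepsilon_2\|H\|^2<4\cos^2\beta$. At $\beta=0$ this is the bound obtained for minimization in [16, Remark 3.3].

**Remark 4.3.** Nonlinear couplings can be frozen too. Let $\Psi=F+\partial J_1\times\dots\times\partial J_m$ have a zero, where $F$ is $L$-Lipschitz with angle $\beta<\pi/2$ and the $J_i$ are closed proper convex functions. The sequential algorithm

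$$x_i^{k+1}=\operatorname{prox}_{\varepsilon J_i}\big(x_i^k-\varepsilon F_i(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_m^k)\big)$$

satisfies (3.1) with $\Xi=I$ and $\sigma=\varepsilon L\sqrt m$. Theorem 3.2 applies when this number is less than $\cos\beta$.

## 5. Convergence rate

### 5.1. General case

**Theorem 5.1.** *Under Assumption 3.1, there are $C,q>0$, depending only on $\alpha,\beta,\sigma$, such that*

$$\sum_{k\ge n}\|\varepsilon\psi^k\|_{M^{-1}}^2\le Cn^{-q}\|x^0-x^\sharp\|_M^2\qquad(n\ge1).$$

*If $\{x^k\}$ is bounded, the left side is $O(1/n)$.*

In particular, the last residual decays polynomially in any Hilbert space. The proof is in Appendix C.

### 5.2. Lipschitz inverse

The next assumption is the one used by Luque [12] for the proximal algorithm. It does not require a unique zero.

**Theorem 5.2.** *In addition to Assumption 3.1, suppose that there is $\nu>0$ such that $\|\psi\|\ge\nu\operatorname{dist}(x,\Psi^{-1}(0))$ for all $(x,\psi)$ in the graph with $\|\psi\|$ sufficiently small. Then $\{x^k\}$ converges strongly to a zero of $\Psi$ at a geometric rate.*

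*Proof.* Let $E_n=\sum_{k\ge n}\|x^k-x^{k-1}\|_M^2$. Apply (3.2) to the sequence started at $x^n$. Since $\psi^n\to0$, for large $n$ one has

$$E_{n+2}\le C\operatorname{dist}(x^n,\Psi^{-1}(0))^2\le C'\|x^n-x^{n-1}\|_M^2\le C'(E_n-E_{n+2}).$$

Thus $E_n$, and with it the increments, decreases geometrically. □

## Appendix: proof of technical results

## Appendix A. Twisted cyclic monotonicity

*Proof of Theorem 2.3.* We take $\beta>0$. The case $\beta=0$ follows by letting $\beta\downarrow0$, since $|\delta|\le\beta$.

*The phase.* For $|\omega|\le\pi$,

$$\frac d{d\omega}\arg r(\omega)=\frac1{|r(\omega)|^2}\int_0^{1/2}\!\!\int_0^{1/2}s\cos\big(\omega(s-s')\big)\,w(s)w(s')\,ds\,ds'>0 .$$

Put $b=\beta/\pi$. The formula $\int_0^{\pi/2}\tan^at\,dt=\pi/(2\cos(\pi a/2))$, valid for $|a|<1$, gives

$$r(\pi)=\int_0^{1/2}\big(\tan^{b-1}\pi s+i\tan^b\pi s\big)\,ds=\frac1{2\sin(\beta/2)}+\frac i{2\cos(\beta/2)} .$$

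Hence $\arg r(\pm\pi)=\pm\beta/2$, which proves the assertions on $\delta$.

*A holomorphic interpolation.* Let the sequence have period $P$. We may assume that $\Psi$ is Lipschitz on $X$. Indeed, $(x_k+c\psi_k,\psi_k)$ lies in the graph of $\Psi_c$, and (2.3) passes to the limit $c\downarrow0$.

The map $\zeta\mapsto\tan\pi\zeta$ sends the upper half-plane into itself. With the principal power, $w$ therefore extends holomorphically to $\zeta=s+it$, $t>0$. For $k\in\mathbb Z$ and $0<s<1/2$, its boundary values are

$$w(k+s)=(-1)^kw(s),\qquad w(k-s)=-(-1)^ke^{i\beta}w(s).\tag{A.1}$$

Since $|w|=|\sin\pi\zeta|^{b-1}|\cos\pi\zeta|^{-b}$, one also has $|w(s+it)|\le|w(s)|$ for real $s$.

Write $v_k=\sum_{j=1}^{P-1}\hat v_je^{ik\theta_j}$ with $\theta_j=2\pi j/P$. Put $\omega_j=\theta_j-\pi$ and

$$G(\zeta)=-\frac1{\sin\beta}\sum_{j=1}^{P-1}\frac{\hat v_j}{r(-\omega_j)}\,e^{i\omega_j\zeta}.$$

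On the real axis the terms $j$ and $P-j$ are conjugate, so $G$ is real there. The product $wG$ has period $P$ and is $O(e^{-2\pi t/P})$ as $t\to\infty$. It therefore has a $P$-periodic primitive $\Phi$. By dominated convergence, as $t\downarrow0$, $\Phi'(\cdot+it)$ converges in $L^1(0,P)$ and $\Phi(\cdot+it)$ converges uniformly.

Set $u=\operatorname{Im}\Phi$ and $\tilde u=\operatorname{Im}(e^{-i\beta}\Phi)$. By (A.1), their boundary values move alternately.

- On $[k-\frac12,k]$, the function $\tilde u$ is constant, and the increment of $u$ is
$$-(-1)^k\sin\beta\int_0^{1/2}w(s)G(k-s)\,ds=v_k .$$
- On $[k,k+\frac12]$, the function $u$ is constant, and the increment of $\tilde u$ is
$$-(-1)^k\sin\beta\int_0^{1/2}w(s)G(k+s)\,ds=\sum_j\frac{r(\omega_j)}{r(-\omega_j)}\hat v_je^{ik\theta_j}=(\mathcal Uv)_k .$$

Choose the constant in $\Phi$ so that $u=x_k$ on $[k,k+\frac12]$ for every $k$.

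*Green's formula.* The Cauchy–Riemann equations give

$$\tilde u_s=\cos\beta\,u_s-\sin\beta\,u_t,\qquad\tilde u_t=\cos\beta\,u_t+\sin\beta\,u_s .$$

The map $\psi=\Psi(u)$ is locally Lipschitz. By (2.2), almost everywhere,

$$\langle\psi_s,\tilde u_t\rangle-\langle\psi_t,\tilde u_s\rangle=\cos\beta\,\big(\langle\psi_s,u_t\rangle-\langle\psi_t,u_s\rangle\big)+\sin\beta\,\big(\langle\psi_s,u_s\rangle+\langle\psi_t,u_t\rangle\big)\ge0 .$$

Hence the integral of $\langle\psi,d\tilde u\rangle$ around $[0,P]\times[t,t']$ is nonnegative. The vertical sides cancel, and the top side contributes nothing as $t'\to\infty$. Letting $t\downarrow0$ leaves $\int_0^P\langle\psi,\tilde u_s\rangle\,ds\ge0$ on the real axis. This is (2.3).

*Square summable sequences.* In this case $(0,0)$ belongs to the graph, which is closed. By truncation and continuity in $\ell^2$, it suffices to treat finitely supported sequences. Repeat such a sequence with a large period $P$. In Fourier variables, the periodic sum (2.3) is a Riemann sum for the integral which represents the sum over $\mathbb Z$. Let $P\to\infty$. □

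## Appendix B. The energy estimate

The normalization (3.3) is in force in Appendices B and C. Note that $\|v\|\le\|\Xi v\|\le\sec\alpha\,\|v\|$.

Let $\Xi_\tau=I+\tau N$ for $0\le\tau\le1$. For complex $z$, one has $\langle\Xi_\tau z,z\rangle=(1+ia)\|z\|^2$ with $|a|\le\tan\alpha$. Parseval's identity therefore gives, for $v\in\ell^2(\mathbb Z;X)$,

$$\langle\Xi_\tau v,\mathcal Uv\rangle\ge\frac1{2\pi}\int_0^{2\pi}\frac{\cos(\alpha+|\delta(\theta)|)}{\cos\alpha}\,\|\hat v(\theta)\|^2\,d\theta .\tag{B.1}$$

If $\alpha+\beta<\pi/2$, the right side is at least $\gamma\|v\|^2$.

**Lemma B.1.** *Let $\Psi$ be maximal monotone with angle $\beta<\pi/2-\alpha$. Every finite sequence $(x_k,\psi_k)_{0\le k\le n}$ in its graph satisfies*

$$\gamma\Big(\sum_{k=1}^n\|v_k\|^2\Big)^{1/2}\le\Big(\sum_{k=1}^n\|\Xi v_k+\psi_k-\psi_0\|^2\Big)^{1/2},\qquad v_k=x_k-x_{k-1}.\tag{B.2}$$

*Proof.* Translate the graph so that $(x_0,\psi_0)=(0,0)$. Replacing $\Psi$ by $\Psi+\mu I$ and letting $\mu\downarrow0$ at the end, we may assume that $\Psi$ is strongly monotone with constant $\mu>0$.

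Call $\tau$ *good* if there is $c>0$ such that $c\|v\|\le\|\Xi_\tau v+\psi\|$ for all finite sequences in the graph starting from $(0,0)$. The norms are $\ell^2$ norms over $1\le k\le n$.

If $\tau$ is good, one can take $c=\gamma$. To see this, extend a given finite sequence by zero to the left, and by the exact iteration $\Xi_\tau v_k+\psi_k=0$ to the right. Then $g=\Xi_\tau v+\psi$ is supported in $\{1,\dots,n\}$. Goodness gives $v\in\ell^2$, hence $\psi\in\ell^2$, and hence $x\in\ell^2$ by strong monotonicity. Now (B.1) and (2.3) yield

$$\gamma\|v\|^2\le\langle\Xi_\tau v,\mathcal Uv\rangle\le\langle g,\mathcal Uv\rangle\le\|g\|\,\|v\| .$$

The value $\tau=0$ is good. Indeed, $\sum_{k=1}^n\langle v_k,x_k\rangle\ge0$, so $\mu\|x\|\le\|v+\psi\|$, while $\|v\|\le2\|x\|$.

Finally, if $\tau$ is good, the triangle inequality shows that every $\tau'\in[0,1]$ with $|\tau'-\tau|\,\|N\|\le\gamma/2$ is good. Thus $\tau=1$ is reached in finitely many steps. □

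*Proof of Theorem 3.2, part 1.* Apply (B.2) to $(x^\sharp,0),(x^1,\psi^1),\dots,(x^n,\psi^n)$, and let $V_n$ be the $\ell^2$ norm of its increments. By (3.1),

$$\|\Xi(x^1-x^\sharp)+\psi^1\|\le(\sec\alpha+\sigma)\|x^0-x^\sharp\|+\sigma\|x^1-x^\sharp\| .$$

The later terms are bounded directly by (3.1). Therefore

$$\gamma V_n\le(\sec\alpha+\sigma)\|x^0-x^\sharp\|+\sigma V_n,\tag{B.3}$$

which proves (3.2). The remaining assertions follow from the closedness of the graph and from

$$(1-\sigma)\|x^k-x^{k-1}\|\le\|\psi^k\|\le(\sec\alpha+\sigma)\|x^k-x^{k-1}\| .\tag{B.4}$$

□

*Proof of Proposition 3.4.* For $\alpha=0$ this is the proximal algorithm [18]. Let $\alpha>0$, and place a zero of $\Psi$ at the origin. For $\tau<1$ and $\mu>0$, run (1.1) from $x^0$ with $\Xi_\tau$ and $\Psi+\mu I$. Let $(x_k,\psi_k)$ be the resulting points for $k\ge1$, and $(0,0)$ for $k\le0$.

By Theorem 3.2, part 1, and strong monotonicity, this sequence is square summable. The sequence $\Xi_\tau v+\psi$ vanishes except at $k=1$, where it equals $\Xi_\tau x^0$. Hence (2.3) gives

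$$\langle\Xi_\tau v,\mathcal Uv\rangle\le\langle\Xi_\tau x^0,(\mathcal Uv)_1\rangle .$$

The map $x\mapsto\mathcal Uv$ has the symbol $e^{i\delta(\theta)}(1-e^{-i\theta})$. This symbol is Lipschitz on the circle, so its Fourier coefficients are absolutely summable. Since the domain is bounded, the right side is bounded independently of $\tau$ and $\mu$.

Because $\delta'>0$, there is $c>0$ such that

$$\cos(\alpha+|\delta(\theta)|)=\sin(\beta-|\delta(\theta)|)\ge c\,|1-e^{-i\theta}|^2 .$$

By (B.1), $\sum_k\|v_{k+1}-v_k\|^2$ is therefore bounded uniformly. Each iterate depends continuously on $(\tau,\mu)$, so the bound persists for $\tau=1$, $\mu=0$.

For every fixed $n$, it follows that $x_{k+n}-x_k-nv_k\to0$. Thus $\limsup_k\|v_k\|\le\operatorname{diam}(\operatorname{dom}\Psi)/n$, and $v_k\to0$. The residuals then tend to zero as well. □

## Appendix C. Rates and finite length

Assumption 3.1 holds, and $x^\sharp=0$. Unless otherwise indicated, constants depend only on $\alpha,\beta,\sigma$.

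### C.1. Estimates on dyadic blocks

**Lemma C.1.** *For $\xi\in\Psi(y)$ and integers $1\le m<n$, $T\ge1$,*

$$\sum_{k=m+1}^n\|\psi^k\|^2\le C\Big(\frac{\|x^m-y\|^2}T+T\|\psi^m\|^2+(T+n-m)\|\xi\|^2\Big).$$

*Proof.* Put $z=x^m-y+T(\psi^m-\xi)$. For $0\le i\le T$, let $(y_i,\xi_i)$ be the point of the graph such that $y_i+T\xi_i=y+T\xi+iz/T$. These points join $(y,\xi)$ to $(x^m,\psi^m)$. By monotonicity, $\|y_i-y_{i-1}\|$ and $\|\xi_i-\xi\|$ are at most $\|z\|/T$.

Append $(x^k,\psi^k)$ for $m<k\le n$, and apply (B.2). If $V$ is the $\ell^2$ norm of the appended increments, then

$$\gamma V\le C\|z\|/\sqrt T+\sigma V+\sqrt{n-m}\,\|\xi\| .$$

Conclude with (B.4). □

For $j\ge0$, let $m_j$ minimize $\|\psi^k\|$ over $2^j\le k<2^{j+1}$, and set

$$p_j=x^{m_j},\qquad d_j=\Big(2^j\sum_{2^j\le k<2^{j+1}}\|\psi^k\|^2\Big)^{1/2},\qquad L_j=\|x^0\|+\sum_{i\le j}d_i .$$

By (B.4) and the Schwarz inequality, the steps of block $j$ have total length at most $Cd_j$. Consequently,

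$$\|\psi^{m_j}\|\le2^{-j}d_j,\qquad\|p_j\|\le CL_j,\qquad\|p_l-p_j\|\le C\sum_{i=j}^ld_i\quad(l\ge j).\tag{C.1}$$

**Lemma C.2.** *There are an integer $j_1$ and $\kappa\in(0,1/2)$ such that*

$$d_{j+1}\le\tfrac12d_j+C\big(\|p_j-y\|+2^j\|\xi\|\big)\qquad(j\ge j_1,\ \xi\in\Psi(y)),\tag{C.2}$$

$$L_l\le C\,2^{\kappa(l-j)}L_j\qquad(l\ge j\ge0).\tag{C.3}$$

*Proof.* Lemma C.1 with $m=m_j$, $n=2^{j+2}$ and $T=2^{j-j_1}$ gives

$$d_{j+1}^2\le C\big(2^{j_1}\|p_j-y\|^2+2^{-j_1}d_j^2+4^j\|\xi\|^2\big).$$

Fixing $j_1$ large proves (C.2).

Put $b_j=2^{-j}L_j^2$. The same lemma with $y=\xi=0$, $T=2^j$ and $n\to\infty$ gives $\sum_{l>j}2^{-l}d_l^2\le Cb_j$. Also, $b_l\le\frac34b_{l-1}+3\cdot2^{-l}d_l^2$. Summing, one obtains

$$B_j:=\sum_{l\ge j}b_l\le C_1b_j$$

for some $C_1>2$. Thus $B_{j+1}\le(1-1/C_1)B_j$, and $b_l\le C_1(1-1/C_1)^{l-j}b_j$. This is (C.3). □

*Proof of Theorem 5.1.* One has $\sum_{k\ge2^j}\|\psi^k\|^2=\sum_{l\ge j}2^{-l}d_l^2$. By (C.3), this is at most $C2^{-(1-2\kappa)j}L_0^2$. Moreover, $L_0\le C\|x^0\|$ by (B.3) and (B.4). This proves the first assertion. If $\{x^k\}$ is bounded, (C.2) with $y=\xi=0$ shows that $\{d_j\}$ is bounded, which proves the second. □

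### C.2. A lemma on convex functions

**Lemma C.3.** *For every $n\ge0$ and $\eta>0$, there is $C(n,\eta)$ with the following property. Suppose that*

- *$V$ is a nonempty convex subset of the closed unit ball $B$ of $\mathbb R^n$;*
- *$a_0,\dots,a_J$ are affine functions, and $|a_j-a_{j+1}|\le\ell_j-\ell_{j+1}$ on $B$, where $\ell_0\ge\dots\ge\ell_J=0$;*
- *$h:V\to\mathbb R$ is convex, and $h\ge a_J$.*

*Then the functions $h_j=\max(h,a_j,\dots,a_J)$ satisfy*

$$\sum_{j<J}\sup_V(h_j-h_{j+1})\le C(n,\eta)\sup_V(h_0-h)+\eta\ell_0 .\tag{C.4}$$

*Proof.* We use induction on $n$. For $n=0$ the sum telescopes. For $n\ge1$, put $C'=C(n-1,\eta/6)$ and $\theta=\min(1,\eta/(4C'))$.

Call a set *thin* if it lies within distance $\theta$ of a hyperplane. A convex set which is not thin has volume at least $\theta^n/n!$. Indeed, one can choose the vertices of a simplex in it successively, each at distance more than $\theta$ from the affine hull of the preceding ones.

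*Thin case.* Subtract $a_J$ from all the functions. Choose coordinates $u=(u',u_n)$ such that $|u_n-c|\le\theta$ on $V$, with $|c|\le1$. On the projection of $V$, define

$$h'(u')=\inf\{h(u',u_n):(u',u_n)\in V\},\qquad a_j'(u')=a_j(u',c)+\theta\ell_j .$$

These data satisfy the hypotheses in dimension $n-1$, with $3\ell_j$ in place of $\ell_j$.

For $l>j$, the slope of $a_j-a_l$ is at most $\ell_j-\ell_l$. Hence, for $u\in V$,

$$(a_j-a_l)(u)\le(a_j'-a_l')(u'),\qquad(a_j-h)(u)\le(a_j'-h')(u').$$

Thus each term on the left of (C.4) is at most its primed counterpart. Furthermore, $\sup(h_0'-h')\le\sup_V(h_0-h)+2\theta\ell_0$. The induction hypothesis gives (C.4) with the constant $C'$.

*General case.* Let $V_i=\{u\in V:h(u)-a_J(u)\le\ell_i\}$. This set is convex, and $h_j-h_{j+1}$ vanishes outside it for every $j\ge i$. If $V_0$ is thin or empty, we are done.

Otherwise, let $i<J$ be the largest index such that $V_i$ is not thin, and put $S=\sup_V(h_i-h)$. The term $j=i$ is at most $S$. The later terms, if any, are covered by the thin case on $V_{i+1}$. Therefore

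$$\sum_{i\le j<J}\sup_V(h_j-h_{j+1})\le(C'+1)S+\eta\ell_i .$$

Suppose that $(C'+1)S>\eta\ell_i$. Choose $j\ge i$ and $u_0\in V$ with $(a_j-h)(u_0)\ge S/2$. The concave function $a_j-h$ is at least $-2\ell_i$ on $V_i$. It is therefore at least $S/4$ on $(1-t)u_0+tV_i$, where $t=(2+8(C'+1)/\eta)^{-1}$. It follows that

$$\int_V(h_i-h)\ge\frac{(t\theta)^n}{4\,n!}\,S .$$

So, whether or not $(C'+1)S>\eta\ell_i$, one has

$$\sum_{i\le j<J}\sup_V(h_j-h_{j+1})\le C''\int_V(h_i-h)+2\eta\ell_i,$$

where $C''$ depends only on $n$ and $\eta$.

Repeat the argument with $i,h_i,\ell_j-\ell_i$ in place of $J,h,\ell_j$, until no index remains or the thin case applies. The integrals telescope, and their sum is at most $\operatorname{vol}(B)\sup_V(h_0-h)$. This gives (C.4) with $2\eta$ in place of $\eta$, which suffices. □

### C.3. Finite length

*Proof of Theorem 3.2, part 2.* It suffices to show that $\{L_j\}$ is bounded. Suppose that $L_j\to\infty$, and put

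$$K_j=\overline{\operatorname{conv}}\{0,p_j,p_{j+1},\dots\},\qquad K_\infty=\bigcap_jK_j,\qquad D_J=\sum_{j<J}\operatorname{dist}(p_j,K_{j+1}).$$

*Upper bound on $D_J$.* The sequence $p_j/L_j$ is bounded. Suppose that a subsequence tends to $u$. For any $l$ and $t\ge0$, the point $tp_j/L_j$ belongs to $K_l$ for large $j$, so $tu\in K_\infty$. Along this subsequence,

$$\operatorname{dist}(p_j,K_\infty)\le\|p_j-L_ju\|=o(L_j).$$

By compactness, $\operatorname{dist}(p_j,K_\infty)=o(L_j)$ along the whole sequence.

Apply Lemma C.3 with $a_j=\langle p_j,\cdot\rangle$ and $\ell_j=\sum_{j\le i<J}\|p_{i+1}-p_i\|$. Take for $h$ the support function of $K_J$, and for $V$ the part of the unit ball where $h$ is finite. Then $h_j$ is the support function of $K_j$, and (C.4) gives

$$D_J\le C(\dim X,\eta)\max_{j\le J}\operatorname{dist}(p_j,K_J)+C\eta L_J .$$

Since $\eta$ is arbitrary,

$$D_J=o(L_J).\tag{C.5}$$

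*Lower bound on $D_J$.* Let $y_j=(I+2^j\Psi)^{-1}p_j$ and $s_j=\|p_j-y_j\|$. By monotonicity and (C.1), $s_j\le d_j$. Use (C.2) with $y=y_j$ and $\xi=2^{-j}(p_j-y_j)$, and sum over $j$. This gives

$$L_J\le2L_{j_1}+C\sum_{j<J}s_j .\tag{C.6}$$

Fix $\kappa'\in(\kappa,1/2)$ and an integer $R\ge1$. For $l\ge j+R$, monotonicity and (C.1) yield

$$\langle p_j-y_j,p_l-y_j\rangle\le2^j\langle\psi^{m_l},p_l-y_j\rangle\le C\,2^{j-l}\Big(\sum_{i=j}^ld_i\Big)^2\le\mu_j^2,$$

where

$$\mu_j=C\,2^{-(1/2-\kappa')R}\sum_{i\ge j}2^{-\kappa'(i-j)}d_i .$$

Also $\langle p_j-y_j,-y_j\rangle\le0$, because $0\in\Psi(0)$. Hence $\langle p_j-y_j,z-y_j\rangle\le\mu_j^2$ for every $z\in K_{j+R}$. It follows that $s_j^2\le s_j\operatorname{dist}(p_j,K_{j+R})+\mu_j^2$, and so

$$s_j\le\operatorname{dist}(p_j,K_{j+R})+\mu_j .$$

Every point of $K_i$ is within $\operatorname{dist}(p_i,K_{i+1})$ of $K_{i+1}$. Consequently,

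$$\sum_{j<J}\operatorname{dist}(p_j,K_{j+R})\le RD_{J+R}.$$

By (C.3),

$$\sum_{j<J}\mu_j\le C\,2^{-(1/2-\kappa')R}\Big(L_J+\sum_{i>J}2^{-\kappa'(i-J)}L_i\Big)\le C'\,2^{-(1/2-\kappa')R}L_J .$$

Fix $R$ so large that these terms contribute at most $L_J/2$ to (C.6). Then $L_J\le4L_{j_1}+CRD_{J+R}$. By (C.5) and (C.3), the right side is $o(L_J)$, which is a contradiction.

Thus $\{x^k\}$ has finite length. Its limit is a zero by part 1. □

## Appendix D. A cycle with arbitrarily small angles

*Proof of Theorem 3.5.* By rescaling $\Psi$, we may take $\varepsilon=1$. The orbit will be the canonical basis $(e_k)$ of $\mathbb R^P$, indexed modulo $P$.

*Profiles.* Say that an operator $F$ has *profile* $\rho:\mathbb Z/P\mathbb Z\to\mathbb R$ if $\rho(0)=0$ and, for some constant $c$,

$$F(e_k)=\sum_h\big(c-\rho(h)\big)e_{k+h}\qquad\text{for all }k.$$

Profiles add. Suppose that $\Xi$ and $\Psi$ have profiles related by

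$$\rho_\Psi(h)=\rho_\Xi(h+1)-\rho_\Xi(h)-\rho_\Xi(1).\tag{D.1}$$

Then $\Xi(e_k)-\Xi(e_{k-1})+\Psi(e_k)$ is a vector independent of $k$. After subtracting this vector from $\Psi$, the sequence $x^k=e_k$ is an orbit.

Every profile $\rho$ which is positive for $h\ne0$ is that of a smooth, Lipschitz, strongly monotone gradient. Indeed, choose $0<\mu<\min_{h\ne0}\rho(h)$, and consider the linear forms

$$f_k(x)=-\sum_{h\ne0}(\rho(h)-\mu)\,x_{k+h}.$$

The convex function $\max_lf_l$ coincides with $f_k$ near $e_k$. Mollify it with a kernel of small support, add $\mu\|x\|^2/2$, and take the gradient.

Adding such a gradient does not increase an angle. It therefore suffices to find a linear $A$ with angle $\alpha$, a smooth Lipschitz $F$ with angle $\beta$, and two profiles satisfying (D.1), such that

$$\rho_\Xi(h)>\rho_A(h),\qquad\rho_\Psi(h)>\rho_F(h)\qquad(h\ne0).\tag{D.2}$$

Put $b=1/\sin^2\beta$ and $\eta=1/(24b)$. The integers $n,j_0,W,P$ below are chosen in this order.

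*The linear operator.* Let $\theta_l=2^{-l}\pi$ for $1\le l\le n$, and let $P$ be a multiple of $2^{n+1}$. Define

$$Ae_k=\sum_h\Big(\frac1n\sum_{l=1}^n\frac{\cos(\theta_lh-\alpha)}{\theta_l\sin\alpha}\Big)e_{k+h}.$$

This circulant matrix is normal, and its nonzero eigenvalues are positive multiples of $e^{\pm i\alpha}$. It therefore has angle $\alpha$. Its profile is

$$\rho_A(h)=\frac1n\sum_{l=1}^n\frac{\cot\alpha\,(1-\cos\theta_lh)-\sin\theta_lh}{\theta_l}.$$

Summing two geometric series gives

$$\sum_l\frac{1-\cos\theta_lh}{\theta_l}\le\sum_l\min\Big(\frac{\theta_lh^2}2,\frac2{\theta_l}\Big)\le4|h| .$$

Moreover, $n^{-1}\sum_l\sin\theta_l/\theta_l\to1$. We can thus fix $n$, and then an integer $j_0\ge1$, independently of $P$, so that

$$\rho_A(1)<-1+\eta,\qquad\rho_A(-j)\le(1+\eta)j\quad(j\ge1),\qquad\rho_A\le j_0 .\tag{D.3}$$

*The nonlinear operator.* On $\mathbb R^2$, consider the Lipschitz map

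$$H(t,y)=\Big(-\max_{|p|\le1}(2py-p^2t),\ by\Big).$$

It equals $(-y^2/t,by)$ when $|y|<t$. Almost everywhere, its Jacobian has the form $\begin{pmatrix}p^2&-2p\\0&b\end{pmatrix}$.

For a complex vector $z$, put $u=(pz_1,\sqrt b\,z_2)$. Then

$$\langle H'z,z\rangle=\|u\|^2-2\sin\beta\;u_2\bar u_1 .$$

This number lies in the disc of center $\|u\|^2$ and radius $\sin\beta\,\|u\|^2$, hence in the sector $|\arg|\le\beta$. The sector is convex, so every mollification of $H$ has angle $\beta$.

Fix $W>4bj_0$. Let $(t_l,y_l)=(2^l,1)$ for $1\le l\le W$, and $(t_l,y_l)=(1,0)$ for the other residues modulo $P$. Define $T_l:\mathbb R^P\to\mathbb R^2$ by $T_le_k=(t_{k+l},y_{k+l})$, and set

$$F=\frac1{2bW}\sum_{l\bmod P}T_l^*\circ H\circ T_l .$$

Its profile is

$$\rho_F(h)=\frac1{2bW}\sum_{l=1}^W\Big(b(1-y_{l+h})-1+\frac{t_{l+h}}{t_l}\Big).$$

If $1\le j\le P-W$, then $t_{l-j}/t_l\le1/2$ for $1\le l\le W$, and exactly $\min(j,W)$ of these indices have $y_{l-j}=0$. Hence

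$$\rho_F(-j)\le\frac{\min(j,W)}{2W}-\frac1{4b}\quad(1\le j\le P-W),\qquad\rho_F\le2^W\ \text{everywhere}.\tag{D.4}$$

Once $P$ is fixed, we replace $H$ by a sufficiently close mollification. Then $F$ is smooth and Lipschitz, has angle $\beta$, and its profile changes arbitrarily little. Since (D.2) is strict, it suffices to check it using (D.4).

*Closing the cycle.* Write $\varphi(j)=\rho_\Xi(-j)$. Set $\varphi(0)=0$, $\varphi(P-1)=-1+\eta$, and

$$\varphi(j)-\varphi(j-1)=\begin{cases}1+2\eta,&1\le j\le j_0,\\ 1/4,&j_0<j\le P-W,\\ -2^W,&P-W<j\le P-2.\end{cases}$$

Take $P$ so large that $P-W>j_0$ and $\varphi(P-2)>\max(j_0,2^W)$. The last increment $\varphi(P-1)-\varphi(P-2)$ is then less than $-2^W$.

One has $\varphi(j)=(1+2\eta)j$ for $j\le j_0$, and $\varphi(j)>j_0$ for $j_0\le j\le P-2$. Also $\rho_\Xi(1)=-1+\eta$. By (D.3), the first inequality in (D.2) holds.

Finally, (D.1) gives $\rho_\Psi(-j)=1-\eta-\big(\varphi(j)-\varphi(j-1)\big)$. There are three ranges to compare with (D.4).

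- For $1\le j\le j_0$, this equals $-1/(8b)$, which exceeds $j_0/(2W)-1/(4b)$.
- For $j_0<j\le P-W$, it equals $3/4-\eta>1/2$.
- For $P-W<j\le P-1$, it exceeds $2^W$.

The second inequality in (D.2) holds as well. □
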